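# Monotone Complementarity Problems with Three Blocks: Exponential Lower Bounds for LCP Formulations and Central Paths

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sznajder and Gowda proved that a monotone vertical or horizontal linear complementarity problem with two blocks is equivalent to a standard monotone LCP of the same order. We ask what such a rewriting costs for three blocks. Auxiliary variables are unrestricted, but the data vector may enter, through an arbitrary matrix, only the rows paired with the original variables. We construct triples $\{I,M_1,M_2\}$ of order $n$, with polynomially bounded integer entries and with all representatives of $\{M_1,M_2\}$ positive definite, for which every such monotone formulation has $2^{\Omega(\sqrt n)}$ complementary pairs. This remains true when a sufficiently small inverse polynomial error is allowed. Without the bound on the entries we obtain, for infinitely many $n$, the bound $2^{\Omega(n/\log n)}$ for exact formulations, and $2^{n^{\Omega(1)}}$ for exact semidefinite ones. As a by-product, networks with spectral norm constraints can need $2^{\Omega(\sqrt n)}$ units, at any depth, to approximate a nonexpansive network with at most $n$ units to inverse polynomial accuracy. We also show that the central path of a three-block vertical problem can force exponentially many steps, even when all representatives are within distance $1/2$ of the identity.

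## 1. INTRODUCTION

For $N\in R^{r\times r}$ and $h\in R^r$, the problem LCP$(N,h)$ asks for $z$ with $z\wedge(Nz+h)=0$, where $\wedge$ is the componentwise minimum. It is *monotone* if $N$ is positive semidefinite. Here and below, definiteness does not presuppose symmetry.

Sznajder and Gowda [21] studied vertical and horizontal extensions of the LCP built from $k+1$ matrices. For two matrices they showed that monotone problems of either kind reduce to monotone LCPs of the same order [21, Theorems 16 and 21]. We consider the next case, three matrices $\{I,M_1,M_2\}$ in $R^{n\times n}$.

The *vertical* problem, due to Cottle and Dantzig [6], is

$$s\wedge(M_1s+b_1+q)\wedge(M_2s+b_2+q)=0. \tag{1}$$

The *horizontal* problem, due to Kaneko [15], is, for a given $d>0$,

$$x_0=q+M_1x_1+M_2x_2,\qquad x_0\wedge x_1=0,\qquad (d-x_1)\wedge x_2=0. \tag{2}$$

We regard $q\in R^n$ as the varying datum. If $s=x_1+x_2$ in (2), then $x_1=s\wedge d$ and $x_2=(s-d)^+$. Both problems therefore have the form

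$$s\wedge(\Phi(s)+q)=0 \tag{3}$$

with $\Phi$ piecewise affine.

A *row (column) representative* of a set of matrices takes its $i$th row (column) from one of them, for each $i$. We call (1), respectively (2), *monotone* if all row, respectively column, representatives of $\{M_1,M_2\}$ are positive semidefinite. Then $\Phi$ is a monotone map. If these representatives are positive definite, then $\{I,M_1,M_2\}$ has the row, respectively column, $\mathscr W$-property of [21], and there is exactly one solution for each $q$.

It is easy to write (1) as a standard LCP of order $2n$. Take

$$N=\begin{bmatrix}M_1&-I\\ M_2-M_1&I\end{bmatrix},\qquad h=\begin{bmatrix}b_1+q\\ b_2-b_1\end{bmatrix}. \tag{4}$$

By Schur complementation, the principal minors of $N$ are principal minors of row representatives. Thus (4) turns the $\mathscr W$-property into the $\mathbf P$-property; see [4] for related reductions. It need not preserve monotonicity. Could a different choice of auxiliary variables do so? The following definition makes the question precise.

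Let $\mathscr K$ be either $R^r_+$ or the cone of symmetric positive semidefinite $r\times r$ matrices. Call $(z,w)$ *complementary* if $z,w\in\mathscr K$ and $\langle z,w\rangle=0$.

**DEFINITION 1.** A *monotone formulation* of (3), of *size* $r$ and *error* $\delta\ge0$, consists of a nonzero matrix $P\in R^{n\times n}$ and an affine set $\mathscr S$ of quadruples $(s,q,z,w)$ such that:

(i) the difference of any two points of $\mathscr S$ satisfies $\langle\Delta z,\Delta w\rangle\ge\Delta s^TP\Delta q$;

(ii) whenever $s$ solves (3) for some $q$, there is $(\tilde s,q,z,w)\in\mathscr S$ with $(z,w)$ complementary and $\|\tilde s-s\|\le\delta$.

The formulation is *linear* or *semidefinite* according to the choice of $\mathscr K$, and *exact* if $\delta=0$.

For example, let $N$ be positive semidefinite of order $r$, and let $P\neq0$. Suppose that for each $q$ the solution of (3) forms the first $n$ coordinates of a solution of

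$$\mathrm{LCP}\left(N,\;h+\begin{bmatrix}Pq\\0\end{bmatrix}\right).$$

This gives an exact linear formulation of size $r$. The definition also admits free variables and linear equations. The matrix $P$ allows, in particular, the row rescalings that are used to improve the handicap of an LCP [8].

In Section 3 we show that a monotone formulation produces an approximate nonnegative factorization. In Section 4 we construct monotone triples that encode prescribed nonnegative matrices. These are combined in Section 5 to prove the main result, Theorem 6: formulations in the sense of Definition 1 can require size $2^{\Omega(\sqrt n)}$ for polynomially bounded data, and size $2^{\Omega(n/\log n)}$ in general. The same matrices serve for (1) and (2).

Section 6 concerns the interior point scheme for vertical problems described in [21, Section 4.2], whose convergence was not examined there. We show that following its central path can take exponentially many steps on a monotone problem.

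The use of factorizations to bound formulations is due to Yannakakis [22], and was extended to cones in [11, 13]. Those works concern convex sets, whereas the graph of the solution map of (3) is not convex. Hertrich and Loho [14] applied extension complexity to networks with nonnegative weights, which is a different meaning of "monotone."

The closest earlier results on families such as ours are the NP-hardness of testing semidefiniteness over a matrix cube [19] and the analysis of one semidefinite test for it [3]. Our way of forcing sign vectors by absolute values is in the spirit of such hardness proofs. The bounds below are unconditional and cover every choice of auxiliary variables. The rank bounds on which they rest are known, and are listed in Section 2.

## 2. PRELIMINARIES

Norms are Euclidean or spectral. We write $e$ for the vector of ones, $e_j$ for the unit vectors, and $|x|$ for the componentwise absolute value.

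The *nonnegative rank* of a matrix $T$ is the least $k$ such that $T_{ab}=\langle f_a,g_b\rangle$ with $f_a,g_b\in R^k_+$. The *psd rank* is defined in the same way with symmetric positive semidefinite $k\times k$ matrices. Neither rank increases on passing to a submatrix. We need the following facts.

1. For fixed $k$ and fixed dimensions, the matrices of nonnegative rank at most $k$ form a closed set. So do the matrices of psd rank at most $k$ [9].

2. Let $U_m$ have entries $(1-|X\cap Y|)^2$, where $X,Y\subseteq\{1,\dots,m\}$. There are $\eta_0,\beta>0$ such that, for large $m$, every nonnegative matrix $T$ that is entrywise within $\eta_0$ of $U_m$ has nonnegative rank at least $2^{\beta m}$.

   We recall the derivation, following [5]. We may assume $m=4\ell-1$. Let $\mu_i$ be the uniform distribution on pairs of $\ell$-sets with $|X\cap Y|=i$. Razborov's lemma [20] gives constants $0<\alpha\le1$ and $\beta'>0$ such that, for large $m$,
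   $$\mu_1(\mathscr R)\ge\alpha\mu_0(\mathscr R)-2^{-\beta'm}$$
   for every product set $\mathscr R$. Put $\eta_0=\alpha/4$, and write $T$ as a sum of $k$ nonnegative terms $f(X)g(Y)$. Each term is an integral of indicators of product sets, of total mass $\max f\cdot\max g\le m^2+1$. Hence
   $$\eta_0\ge\alpha(1-\eta_0)-k(m^2+1)2^{-\beta'm},$$
   and the claim follows.

3. (Göös, Jain, and Watson [12].) There are a finite alphabet $\Sigma$, a function $g:\Sigma^2\to\{0,1\}$, and arbitrarily large connected graphs of bounded degree with the following property. Let the graph have $m$ edges, and label its vertices by bits with odd sum. For $X,Y\in\Sigma^m$, call a vertex *violated* if the sum of $g(X_j,Y_j)$ over its edges $j$ differs from its label modulo 2. By parity, some vertex is violated. The matrix whose $(X,Y)$ entry is the number of violated vertices minus one has nonnegative rank $2^{\Omega(m/\log m)}$.

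4. (Lee, Raghavendra, and Steurer [17], in their bound for the correlation polytope.) There is $c>0$ such that, for infinitely many $m$ and a suitable integer $\ell=\ell(m)$, the matrix with entries
   $$(|X\cap Y|-\ell)(|X\cap Y|-\ell-1),\qquad X,Y\subseteq\{1,\dots,m\},$$
   has psd rank at least $2^{m^c}$.

## 3. A FACTORIZATION THEOREM

Condition (i) splits the quantity $-\Delta s^TP\Delta q$ into a term of small nonnegative rank and a positive semidefinite quadratic term. The second term has no counterpart in Yannakakis's theorem. It can be controlled when enough of the quantities $\Delta s^TP\Delta q$ nearly vanish.

**THEOREM 2.** *Let $S$ be a nonnegative matrix with a zero row and a zero column, and let $\mathscr S$ and $P$ satisfy (i) of Definition 1. Suppose that to each row $a$ and each column $b$ there correspond points*

$$\omega_a=(s_a,q_a,z_a,w_a),\qquad \omega'_b=(s'_b,q'_b,z'_b,w'_b)$$

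*of $\mathscr S$, with $(z_a,w_a)$ and $(z'_b,w'_b)$ complementary, such that*

$$K_{ab}:=-(s_a-s'_b)^TP(q_a-q'_b)$$

*satisfies $|K_{ab}-S_{ab}|\le\eta$. Then $S$ is entrywise within $10\eta$ of a matrix whose nonnegative rank (in the linear case) or psd rank (in the semidefinite case) is at most $2r$.*

*Proof.* Put

$$T_{ab}=\langle z_a,w'_b\rangle+\langle w_a,z'_b\rangle\ge0.$$

This is the inner product of $z_a\oplus w_a$ and $w'_b\oplus z'_b$, so $T$ has the stated rank.

By (i), the quadratic form $Q=\langle\Delta z,\Delta w\rangle-\Delta s^TP\Delta q$ is nonnegative on the linear space $\mathscr S-\mathscr S$. Hence $\sqrt Q$ is a seminorm on that space. Complementarity gives

$$Q(\omega_a-\omega'_b)=K_{ab}-T_{ab}\le K_{ab}. \tag{5}$$

Let the index $0$ denote the zero row and the zero column. In the identity

$$\omega_a-\omega'_b=(\omega_a-\omega'_0)-(\omega_0-\omega'_0)+(\omega_0-\omega'_b),$$

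each of the three differences on the right has $Q\le\eta$, by (5). The triangle inequality yields $0\le Q(\omega_a-\omega'_b)\le9\eta$. Using (5) again, we get $|T_{ab}-S_{ab}|\le10\eta$. ■

## 4. MONOTONE TRIPLES THAT ENCODE A NONNEGATIVE MATRIX

Throughout this section, $H$ is an integer matrix with $p$ columns, $B$ is an integer $p\times p$ matrix, and

$$\mathscr A=\{a\in\{0,1\}^p:Ha=0\}.$$

We assume that

$$S_{ab}:=a^TBb\ge0\qquad(a,b\in\mathscr A). \tag{6}$$

Since $0\in\mathscr A$, the matrix $S$ has a zero row and a zero column.

### 4.1. The Construction

Fix integers $n>4p$ and $\nu\ge1$. Write $x\in R^n$ as

$$x=(\sigma,t,\sigma',t',u),\qquad \sigma,t,\sigma',t'\in R^p,\quad u\in R^{n-4p}.$$

Define integer matrices $E,G,C,J$ as follows.

- $Ex=(0,\sigma,0,\sigma',0)$.
- $Gx$ lists the numbers $t_i-t_1$ and $t'_i+t_1$ for $1\le i\le p$, followed by $H(\sigma+t)$ and $H(\sigma'+t')$.
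- $Cx=-(B(\sigma'+t'),\,B(\sigma'+t'),\,0,0,0)$, so that $x^TCx=-(\sigma+t)^TB(\sigma'+t')$.
- $J=e_ne^T-ee_n^T$, which is skew-symmetric.

Let $\rho$ be the least positive integer with $\rho\ge25p\,\nu^2\|G\|^2\|C\|^2$. Put

$$L=\rho(I+G^TG)+\nu C+2I,\qquad \Lambda=\|L\|+2\rho,\qquad \gamma=\lceil4\Lambda^2\rceil,$$

and define

$$M_1=L+\gamma J+2\rho E,\qquad M_2=L+\gamma J-2\rho E. \tag{7}$$

The terms containing $\rho$ penalize vectors that do not encode a pair of elements of $\mathscr A$. The matrix $C$ records $S$. The matrix $J$ will force $P$ to be nearly a multiple of the identity.

Set

$$F_0(x)=Lx-2\rho E|x|,\qquad F(x)=F_0(x)+\gamma Jx.$$

The map $F_0$ has Lipschitz constant at most $\Lambda$, and $F$ has Lipschitz constant at most $\Lambda+\gamma\sqrt n\le2\gamma\sqrt n$. Since $|Ex|=E|x|$,

$$F(x)=(M_1x)\wedge(M_2x)=M_1(x\wedge0)+M_2x^+.$$

Consequently, the problem

$$s\wedge(F(s-e)+q)=0 \tag{8}$$

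is the vertical problem (1) with $b_j=-M_je$. It is also the horizontal problem (2) with $d=e$, after the translation $q\mapsto q-M_1e$. Translating $q$ does not affect Definition 1.

For $a,b\in\{0,1\}^p$ put

$$x_a=(2a-e,e,0,0,0),\qquad x'_b=(0,0,2b-e,e,0),\qquad v_{ab}=x_a-x'_b.$$

Then $\|v_{ab}\|^2=4p<n$ and $v_{ab}^TCv_{ab}=4a^TBb$.

**THEOREM 3.** *Every row or column representative $M$ of $\{M_1,M_2\}$ satisfies $x^TMx\ge\|x\|^2$ for all $x$. Moreover,*

$$v_{ab}^T\bigl(F_0(x_a)-F_0(x'_b)\bigr)=4\nu S_{ab}+8p\qquad(a,b\in\mathscr A). \tag{9}$$

*Proof.* Each row and each column of $E$ has at most one nonzero entry. Hence every representative has the form $M=L+\gamma J+2\rho DE$, where $D$ is diagonal with entries $\pm1$. Therefore

$$x^TMx\ge\rho\,\pi(x)+\nu\,x^TCx+2\|x\|^2, \tag{10}$$

where

$$\pi(x)=\sum_i(|\sigma_i|-|t_i|)^2+\sum_i(|\sigma'_i|-|t'_i|)^2+\|u\|^2+\|Gx\|^2.$$

Let $Z$ be the union of the lines spanned by the vectors $v_{ab}$ with $a,b\in\mathscr A$. We claim that

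$$\operatorname{dist}(x,Z)^2\le25p\,\|G\|^2\pi(x). \tag{11}$$

Put $\tau=t_1$. Choose $a,b\in\{0,1\}^p$ such that $\tau(2a_i-1)\sigma_i\ge0$ and $-\tau(2b_i-1)\sigma'_i\ge0$ for all $i$. Then

$$|\sigma_i-\tau(2a_i-1)|=\bigl||\sigma_i|-|\tau|\bigr|\le\bigl||\sigma_i|-|t_i|\bigr|+|t_i-\tau|.$$

The same estimate holds for the primed coordinates, with $b$ and $-\tau$ in place of $a$ and $\tau$. Squaring and summing, we obtain

$$\|x-\tau v_{ab}\|^2\le3\pi(x).$$

This proves (11) if $a,b\in\mathscr A$.

Otherwise $Ha$ or $Hb$ is a nonzero integer vector, so $\|Gv_{ab}\|\ge2$. Thus

$$2|\tau|\le\|Gx\|+\|G\|\,\|x-\tau v_{ab}\|\le(1+\sqrt3\,\|G\|)\sqrt{\pi(x)}.$$

As $\|G\|\ge1$, it follows that

$$\|x\|\le2\sqrt p\,|\tau|+\sqrt{3\pi(x)}\le5\sqrt p\,\|G\|\sqrt{\pi(x)}.$$

Since $0\in Z$, (11) holds in this case too.

Now let $y$ be a point of $Z$ nearest to $x$. It is an orthogonal projection of $x$ onto a line through the origin, so $\|y\|\le\|x\|$. Also $y^TCy\ge0$ by (6). Hence

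$$\begin{aligned}\nu\,x^TCx&\ge-2\nu\|C\|\,\|x-y\|\,\|x\|\\&\ge-\|x\|^2-\nu^2\|C\|^2\|x-y\|^2\\&\ge-\|x\|^2-\rho\,\pi(x),\end{aligned}$$

by (11) and the choice of $\rho$. Together with (10), this proves the first assertion.

For $a,b\in\mathscr A$ we have $Gv_{ab}=0$ and $E|x_a|-E|x'_b|=(0,e,0,-e,0)$. The inner product of the latter vector with $v_{ab}$ is $2p$. The left side of (9) is therefore

$$4p\rho+4\nu S_{ab}+8p-4p\rho,$$

as required. ■

### 4.2. Formulations of the Constructed Problem

**LEMMA 4.** *In any monotone formulation of (8), with any error $\delta$, the matrix $P$ is diagonal and nonnegative. If it is scaled so that its largest entry is $1$, then $\|P-I\|\le1/\Lambda$.*

*Proof.* Two complementary pairs satisfy $\langle\Delta z,\Delta w\rangle\le0$. So if $s$ and $s'$ solve (8) for $q$ and $q'$, Definition 1 gives

$$(s-s')^TP(q-q')\le2\delta\,\|P(q-q')\|. \tag{12}$$

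Fix $j$, and take $s,s'\ge0$ with $s_j=0$. For every $\theta>0$ these points solve (8) for

$$q=-F(s-e)+\theta e_j,\qquad q'=-F(s'-e).$$

Divide (12) by $\theta$ and let $\theta\to\infty$. We find that $v^TPe_j\le2\delta\|Pe_j\|$ for every $v=s-s'$, that is, on the whole half-space $v_j\le0$. Hence $Pe_j=\lambda_je_j$ with $\lambda_j\ge0$. Since $P\ne0$, we may divide $P$ and the coordinate $w$ by $\max_j\lambda_j$, and so assume that this maximum is $1$.

Next, given $v\in R^n$ and $\theta>0$, choose $s,s'\ge e$ with $s-s'=\theta v$. Take $q=-F(s-e)$ and $q'=-F(s'-e)$, so that $q-q'=-\theta M_2v$. Dividing (12) by $\theta^2$ and letting $\theta\to\infty$ gives $v^TPM_2v\ge0$. Thus $PM_2+M_2^TP$ is positive semidefinite.

The last rows and columns of $L$ and $E$ vanish off the diagonal. Therefore, for $i<n$, the principal submatrix of $PM_2+M_2^TP$ on $\{i,n\}$ has off-diagonal entry $\gamma(\lambda_n-\lambda_i)$. Its diagonal entries are at most $2\Lambda$. Hence $|\lambda_n-\lambda_i|\le2\Lambda/\gamma$, and

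$$\|P-I\|\le4\Lambda/\gamma\le1/\Lambda.\qquad■$$

**THEOREM 5.** *Suppose that (8) has a linear (semidefinite) monotone formulation of size $r$ and error $\delta\le1/(4\gamma)$. Then $S$ is entrywise within $10n/\nu$ of a matrix of nonnegative (psd) rank at most $2r$.*

*Proof.* Scale $P$ as in Lemma 4. For $a,b\in\mathscr A$, the nonnegative points $e+x_a$ and $e+x'_b$ solve (8) for $q_a=-F(x_a)$ and $q'_b=-F(x'_b)$. Let $\omega_a$ and $\omega'_b$ be the corresponding points of $\mathscr S$ given by Definition 1(ii). In the notation of Theorem 2,

$$K_{ab}=(v_{ab}+\xi)^TP\bigl(F(x_a)-F(x'_b)\bigr)\qquad\text{for some }\|\xi\|\le2\delta.$$

We compare this with (9) in three steps.

- The term containing $\xi$ has absolute value at most $2\delta\cdot2\gamma\sqrt n\cdot\sqrt n\le n$.
- The last coordinate of $v_{ab}$ is zero, so $Jv_{ab}$ is a multiple of $e_n$. As $P$ is diagonal, $v_{ab}^TPJv_{ab}=0$. We may therefore replace $F$ by $F_0$ in the remaining term.
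- Replacing $P$ by $I$ then changes that term by at most $\|P-I\|\,\Lambda\,\|v_{ab}\|^2\le n$.

Since $8p\le2n$, we conclude that $|K_{ab}-4\nu S_{ab}|\le4n$. Apply Theorem 2 to $4\nu S$ with $\eta=4n$, and divide by $4\nu$. ■

## 5. THE LOWER BOUNDS

**THEOREM 6.** *There are constants $c,c'>0$ with the following property. In each statement below there are integer matrices $M_1,M_2$ of order $n$, all of whose row and column representatives $M$ satisfy $x^TMx\ge\|x\|^2$, such that the stated bound holds both for (1) with $b_j=-M_je$ and for (2) with $d=e$.*

(a) *For all large $n$: the entries are at most $n^{c'}$ in absolute value, and every linear monotone formulation with error at most $n^{-c'}$ has size at least $2^{c\sqrt n}$.*

(b) *For infinitely many $n$: every exact linear monotone formulation has size at least $2^{cn/\log n}$.*

(c) *For infinitely many $n$: every exact semidefinite monotone formulation has size at least $2^{n^c}$.*

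*Proof.* In each case we choose $H$, $B$, and $\nu$, and use the matrices (7). Theorem 3 gives the assertion about representatives.

(a) Let $m$ be the largest integer such that $p=1+m+4m^2$ satisfies $4p<n$. A vector $a\in\{0,1\}^p$ has coordinates $a_0$, $a_i$, and $a_{ij}^{00},a_{ij}^{01},a_{ij}^{10},a_{ij}^{11}$ for $1\le i,j\le m$. Let $Ha=0$ be the system

$$a_{ij}^{00}+a_{ij}^{01}+a_{ij}^{10}+a_{ij}^{11}=a_0,\qquad a_{ij}^{10}+a_{ij}^{11}=a_i,\qquad a_{ij}^{01}+a_{ij}^{11}=a_j.$$

If $a_0=0$, then $a=0$. The solutions with $a_0=1$ correspond bijectively to the sets $X=\{i:a_i=1\}\subseteq\{1,\dots,m\}$, and they satisfy $a_{ij}^{11}=a_ia_j$. If $a$ and $b$ correspond to $X$ and $Y$, then

$$1=a_0b_0,\qquad |X\cap Y|=\sum_ia_ib_i,\qquad |X\cap Y|^2=\sum_{i,j}a_{ij}^{11}b_{ij}^{11}. \tag{13}$$

Thus a diagonal $B$ with entries in $\{-2,0,1\}$ satisfies (6), and $S$ is $U_m$ bordered by a zero row and a zero column.

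Take $\nu=n^2$. The norms of $G$ and $C$ are polynomially bounded in $n$. Hence so are $\rho$, $\gamma$, and the entries of $M_1$ and $M_2$. Choose $c'$ so that $n^{c'}$ bounds these entries and $4\gamma$.

For large $n$ we have $10n/\nu\le\eta_0$. By Theorem 5 and item 2 of Section 2, a formulation of size $r$ satisfies $2r\ge2^{\beta m}$. Finally, $m=\Theta(\sqrt n)$.

(b) Take a graph with $m$ edges as in item 3 of Section 2. We use the following coordinates:

- $a_0$;
- $a_{j,\zeta}$ for each edge $j$ and letter $\zeta\in\Sigma$;
- $a_{i,\phi}$ for each vertex $i$ and each assignment $\phi$ of letters to the edges at $i$.

The degree and the alphabet are bounded, so $p=O(m)$. Let $Ha=0$ be the system

$$\sum_\zeta a_{j,\zeta}=a_0,\qquad \sum_{\phi:\,\phi(j)=\zeta}a_{i,\phi}=a_{j,\zeta}\quad(j\text{ incident with }i).$$

Its nonzero 0/1 solutions are exactly the indicator encodings of the words $X\in\Sigma^m$.

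Let $a^TBb$ be $-a_0b_0$ plus the sum of $a_{i,\phi}b_{i,\psi}$ over all $(i,\phi,\psi)$ for which the pair $(\phi,\psi)$ violates $i$. Then $S$ is the matrix of item 3, bordered by zeros, and (6) holds.

Put $n=4p+1$. By item 1, we can choose $\nu$ so large that no nonnegative matrix within $10n/\nu$ of $S$ has smaller nonnegative rank than $S$. Theorem 5 then gives $2r\ge2^{\Omega(m/\log m)}$, which proves (b).

(c) Use the matrix $H$ of part (a), with $m$ as in item 4 and $n=4p+1=\Theta(m^2)$. By (13) there is an integer matrix $B$ for which $S$ is the matrix of item 4, bordered by zeros. Its entries are products of consecutive integers, so (6) holds. Choose $\nu$ as in (b), now for the psd rank, and apply Theorem 5. ■

**REMARK 7.** The problems in (a) are easy to solve. Put $\Lambda_1=2\gamma n$, which is polynomial in $n$. For any $x,x'$ we have $F(x)-F(x')=M(x-x')$ with $M$ a convex combination of representatives. By Theorem 3, the map

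$$\Psi(x)=x-\Lambda_1^{-2}F(x) \tag{14}$$

is therefore a contraction with ratio at most $(1-\Lambda_1^{-2})^{1/2}$. The same is true of $s\mapsto\bigl(s-\Lambda_1^{-2}(F(s-e)+q)\bigr)^+$, whose fixed point solves (8). In addition, (4) writes these problems as $\mathbf P$-matrix LCPs of order $2n$. The exponential cost comes from requiring the formulation to be monotone.

**REMARK 8.** Theorem 6 uses the pairing of $s$ with $q$ in Definition 1(i). It makes no claim about reductions in which $q$ enters the auxiliary rows arbitrarily, or in which the matrix $N$ depends on $q$.

### 5.1. Networks with Norm Constraints

A *norm-constrained network with $r$ units* is a composition of affine maps whose linear parts have norm at most $1$ and of $r$ maps that each replace one coordinate by its absolute value. Depth and width are unrestricted. The sorting of a pair of coordinates [2] and the rectifier $\xi\mapsto\xi^+$ can each be realized with one unit.

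Such networks are nonexpansive by construction. They were recently shown to approximate every nonexpansive map on a compact set [18]. The next result shows that this approximation cannot always be efficient, even when the target is itself a small network. Its proof uses a quadratic constraint of the kind employed in [10].

**COROLLARY 9.** *For the matrices of Theorem 6(a), the nonexpansive map $\Psi$ in (14) has the form $x\mapsto A_1x+A_2|x|$. Every norm-constrained network that is within $\Lambda_1^{-2}=n^{-O(1)}$ of $\Psi$ on $[-1,1]^n$ has $2^{\Omega(\sqrt n)}$ units.*

*Proof.* The form of $\Psi$ is clear. Consider such a network, with input $x$, output $y$, and $r$ units. Replace its $j$th unit by two linear equations, stating that the input of the unit is $z_j-w_j$ and that its output is $z_j+w_j$. This defines an affine set of quadruples $(x,y,z,w)$.

For a difference of two such quadruples, the $j$th unit changes the squared norm by $4\Delta z_j\Delta w_j$, and the affine maps do not increase it. Hence

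$$\|\Delta y\|^2\le\|\Delta x\|^2+4\Delta z^T\Delta w.$$

With $q=\Lambda_1^2(y-x)$ we obtain

$$\Delta x^T\Delta q\le\tfrac12\Lambda_1^2\bigl(\|\Delta y\|^2-\|\Delta x\|^2\bigr)\le2\Lambda_1^2\,\Delta z^T\Delta w.$$

So the quadruples $(x,q,z,2\Lambda_1^2w)$ satisfy Definition 1(i) with $P=I$.

Evaluate the network at $x=x_a$ or $x=x'_b$, taking $z_j$ and $w_j$ to be the positive and negative parts of the input of the $j$th unit. Then $(z,w)$ is complementary and $\|q+F(x)\|\le1$. By (9) and the skew-symmetry of $J$,

$$|K_{ab}-4\nu S_{ab}|\le8p+2\sqrt n\le4n.$$

Theorem 2 and item 2 of Section 2 give $2r\ge2^{\beta m}$, as before. ■

## 6. THE CENTRAL PATH

Consider the extended vertical problem $y^0\wedge y^1\wedge y^2=0$, where $y^j=M_jx+b_j$. The scheme in [21, Section 4.2] applies Newton steps to the products

$$\mu_i(x)=y^0_iy^1_iy^2_i.$$

The associated *central path* consists of the points with $y^0,y^1,y^2>0$ at which all these products are equal. For $\Gamma\ge1$, define the neighborhood

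$$\mathscr N_\Gamma=\Bigl\{x:\ y^0,y^1,y^2>0,\ \ \max_i\mu_i(x)\le\Gamma\min_i\mu_i(x)\Bigr\}.$$

For a monotone LCP, path following reduces the products by a factor $2^{O(n)}$ in $O(n^{3/2})$ steps [16]. This fails with three blocks, because an inactive third block acts as a weight on the other two. The use of redundant constraints to bend a central path goes back to [7]; see also [1].

**THEOREM 10.** *Let $n\ge2$ and let $\Gamma\ge1$ be an integer. There is a three-block vertical problem with $M_0=I$, whose data entries have $O(n+\log\Gamma)$ bits, such that:*

(a) *every row representative $M$ of $\{M_0,M_1,M_2\}$ satisfies $\|M-I\|\le1/2$;*

(b) *for each $\mu>0$, exactly one point of the central path has all products equal to $\mu$;*

(c) *every polygonal path in $\mathscr N_\Gamma$, from a point with all products at least $1$ to a point with all products at most $8^{1-n}$, has at least $2^{n-1}-1$ segments.*

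*Proof.* Put $W=16^{n+1}\Gamma$. Let $y^0_1=y^1_1=y^2_1=x_1$. For $i\ge2$ let

$$y^0_i=x_i+W,\qquad y^1_i=x_i+g_i,\qquad y^2_i=x_i-g_i,\qquad\text{where }g_i=\tfrac12x_{i-1}-4^{1-i}.$$

For a row representative $M$, the matrix $M-I$ is supported on the subdiagonal, with entries in $\{0,\pm\frac12\}$. This proves (a).

Once $x_{i-1}$ is fixed, the three slacks in row $i$ are positive exactly when $x_i>|g_i|$. On that half-line $\mu_i$ increases strictly from $0$ to $\infty$. Starting from $x_1=\mu^{1/3}$, we obtain (b).

For (c), let $x\in\mathscr N_\Gamma$ with $x_1\le1$. Then $\mu_i\le\Gamma x_1^3\le\Gamma$. For $i\ge2$ we have $y_i^0>W$, and so

$$(x_i-|g_i|)^2\le y^1_iy^2_i\le\Gamma/W=16^{-n-1}.$$

Put $u_i=4^{i-1}x_i$ and $\varphi(u)=|2u-1|$. The last inequality says that

$$|u_i-\varphi(u_{i-1})|\le4^{i-n-2}.$$

Since $\varphi$ has Lipschitz constant $2$, its iterate $\varphi^{n-1}$ satisfies

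$$|u_n-\varphi^{n-1}(x_1)|\le\sum_{i=2}^n2^{n-i}4^{i-n-2}<\tfrac18. \tag{15}$$

Along a path as in (c), the coordinate $x_1$ passes in order through the values $j2^{1-n}$ for $j=2^{n-1},\dots,1$. At these values $\varphi^{n-1}$ equals $1$ for even $j$ and $0$ for odd $j$. By (15), the affine function $u_n-\frac12$ changes sign at least $2^{n-1}-1$ times along the path. On a polygonal path, an affine function has at most as many sign changes as there are segments. ■

**REMARK 11.** One may take $\Gamma=2^n$ in Theorem 10 and still have data of polynomial length. The theorem concerns methods that keep the three-factor products within a ratio $\Gamma$ of one another. It does not exclude interior point methods that follow other paths.

## REFERENCES

1. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2:140–178 (2018).
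2. C. Anil, J. Lucas, and R. Grosse, Sorting out Lipschitz function approximation, in *Proc. ICML*, 2019.
3. A. Ben-Tal and A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, *SIAM J. Optim.* 12:811–833 (2002).
4. M. Borzechowski, J. Fearnley, S. Gordon, R. Savani, P. Schnider, and S. Weber, Two choices are enough for P-LCPs, USOs, and colorful tangents, in *Proc. ICALP*, 2024.
5. G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, Approximation limits of linear programs (beyond hierarchies), *Math. Oper. Res.* 40:756–772 (2015).
6. R. W. Cottle and G. B. Dantzig, A generalization of the linear complementarity problem, *J. Combin. Theory* 8:79–90 (1970).
7. A. Deza, E. Nematollahi, and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Programming* 113:1–14 (2008).
8. M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.
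9. H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, Positive semidefinite rank, *Math. Programming* 153:133–177 (2015).
10. M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas, Efficient and accurate estimation of Lipschitz constants for deep neural networks, in *Proc. NeurIPS*, 2019.
11. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* 62, Article 17 (2015).
12. M. Göös, R. Jain, and T. Watson, Extension complexity of independent set polytopes, *SIAM J. Comput.* 47:241–269 (2018).
13. J. Gouveia, P. A. Parrilo, and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38:248–264 (2013).
14. C. Hertrich and G. Loho, Neural networks and (virtual) extended formulations, arXiv:2411.03006, 2024.
15. I. Kaneko, A linear complementarity problem with an $n$ by $2n$ "P"-matrix, *Math. Programming Study* 7:120–141 (1978).
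16. M. Kojima, S. Mizuno, and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Programming* 44:1–26 (1989).
17. J. R. Lee, P. Raghavendra, and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, in *Proc. STOC*, 2015.
18. D. Murari, T. Furuya, and C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: The vector-valued case, arXiv:2612.03560, 2026.
19. A. Nemirovskii, Several NP-hard problems arising in robust stability analysis, *Math. Control Signals Systems* 6:99–105 (1993).
20. A. A. Razborov, On the distributional complexity of disjointness, *Theoret. Comput. Sci.* 106:385–390 (1992).
21. R. Sznajder and M. S. Gowda, Generalizations of $\mathbf P_0$- and $\mathbf P$-properties; extended vertical and horizontal linear complementarity problems, *Linear Algebra Appl.* 223/224:695–715 (1995).
22. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43:441–466 (1991).
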